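# Storage capacity with errors of scale-free Hopfield networks with optimal couplings: matching bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Park and Kahng predicted that hubs greatly enlarge the storage capacity of a sparse Hopfield network, at the price of retrieval errors. We ask how large this effect can be when the Hebbian rule is replaced by arbitrary real symmetric couplings. We keep the zero-temperature random asynchronous dynamics and require it to reduce the error rate of a randomly corrupted cue by a fixed amount. Counting then limits the number of random patterns to $O(1+\langle k^2\rangle)$, where $k$ is the degree. We prove that this order is attained on the scale-free networks of Kim et al., at a constant error rate below $1/2$, for every fixed mean degree $K$ and degree exponent $2<\gamma<3$. At such error rates, the capacity of $N$ neurons has order $N^{(3-\gamma)/2}$ in the Chung–Lu model and $N^{(3-\gamma)/(\gamma-1)}$ in the static model. The degree-weighted error rate can be brought arbitrarily close to $1/4$ by taking $\gamma$ near $2$ or $K$ large. At any fixed positive error rate, a designed network of bounded mean degree stores order $N$ patterns, and the fully connected network stores order $N^2$. The constructions use couplings with polynomially many digits and polynomial retrieval time. On scale-free networks, neither cost can be avoided.

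## Introduction

The Hopfield model [2] stores binary patterns in symmetric couplings and recalls them by lowering an energy. With the Hebbian rule, $N$ fully connected neurons store order $N$ random patterns with a small error rate [3, 4]. Optimizing the couplings does not change this order if the patterns must be exact fixed points [5]. These results amount to $O(1)$ bits per synapse, which is often quoted as a general limit for associative memories [6]. Sparse networks can have exponentially many robust stable states [7], but those states are structured and cannot be prescribed freely.

Counting suggests that there is more room. A neuron with $k$ inputs can implement $2^{(1+o(1))k^2}$ threshold functions (see [8, 9]). Abu-Mostafa and St. Jacques [10] observed that a fully connected network therefore contains order $N^3$ bits, although it can make only order $N$ arbitrary patterns stable. The same gap occurs in a sparse network with hubs, where $\sum_i k_i^2$ is much larger than the number of synapses.

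Work on scale-free (SF) networks has concentrated on the Hebbian rule. Pérez Castillo et al. [11] gave a replica solution for a bounded number of patterns. Löwe and Vermet [12] proved exact retrieval from worst-case cues for order $K^2/(k_{\max}\log N)$ patterns, when $\gamma>3$ and the mean degree $K$ grows fast enough. Kim, Park and Kahng [1] made a much stronger prediction. Their replica calculation for $K=5$, $\gamma=2.01$ and $N=1000$ gives a degree-weighted error rate below $0.3$ with as many as $N$ patterns. They also found that the static model performs better than the Chung–Lu (CL) model.

This paper determines how far the enhancement proposed in [1] can be taken by any choice of couplings. We keep its networks, update rule and weighted error rate. There are no self-couplings, external fields or hidden neurons: every neuron starts from the cue and counts towards the error.

Theorem 1 is the classical counting argument, adapted to errors, and bounds the capacity by the second moment of the degree. Theorem 2, the main result, shows that random SF networks with $2<\gamma<3$ attain this bound up to a constant factor, at a constant error rate below $1/2$. Their $O(N)$ synapses thus store polynomially many patterns of length $N$. Theorem 3 gives sparse networks with extensive capacity. It also shows that any fixed error tolerance raises the capacity of the fully connected model to order $N^2$.

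## Results

### Model development

#### Hopfield model with a general learning rule

Let $G$ be a possibly random graph on $N$ neurons, with degrees $k_i$, and put
$$\langle k^2\rangle=\frac1N\sum_i\mathbb E\,k_i^2 .$$
The patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ are independent and uniform, and independent of $G$.

A *learning rule*, possibly randomized, assigns real couplings $J_{ij}=J_{ji}$ to $G$ and the patterns, with $J_{ij}=0$ unless $ij$ is an edge. Each neuron is updated at the times of its own rate-one Poisson process by
$$S_i\leftarrow\operatorname{sgn}\Big(\sum_jJ_{ij}S_j\Big),\qquad \operatorname{sgn}(0)=+1. \tag{1}$$
Every flip either lowers the energy, or preserves it and turns a spin up. The dynamics therefore reaches a fixed point almost surely.

#### Cues and error rates

Fix $0\le\rho<1/2$. The cue for pattern $\mu$ is obtained by flipping each bit of $\xi^\mu$ independently with probability $\rho$. Let $S^\mu$ be the fixed point reached from it, and define
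$$e_i=\frac1p\sum_\mu\mathbb P(S_i^\mu\ne\xi_i^\mu),\qquad n_e=\sum_iw_ie_i,\qquad \bar n_e=\frac1N\sum_ie_i .$$
The probability is over all the randomness, including $G$. The $w_i$ are the weights of the SF network (see Methods), so $n_e$ is the weighted error rate of [1].

We call a retrieval *error-correcting* if its error rate is below $\rho$ by a fixed amount. Some condition of this kind is needed. If the neurons are simply joined in ferromagnetic pairs, the dynamics started at any random pattern has error rate $1/4$, although nothing has been stored.

### Analytic solutions

#### The upper bound

Let $h$ be the binary entropy in bits.

**Theorem 1.** *For every network and every learning rule,*
$$p\sum_i\big[h(\rho)-h(e_i)\big]_+\le N\big(\langle k^2\rangle+1\big). \tag{2}$$
*In particular, if $\bar n_e<\rho$, then*
$$p\le\frac{\langle k^2\rangle+1}{h(\rho)-h(\bar n_e)}.$$
*In the CL and static models with fixed $\gamma>2$, the condition $n_e\le\rho-\delta$, for a fixed $\delta>0$, also implies $p=O(\langle k^2\rangle+1)$.*

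#### Scale-free networks attain the bound

Write $\nu=1/(\gamma-1)$.

**Theorem 2.** *For every $\varepsilon\in(0,1/4)$ there is a constant $C_\varepsilon$ with the following property. Fix $2<\gamma<3$, $K>0$, $\rho<1/2$, and $\theta\in(0,1]$ such that*
$$K(1-\nu)^2\,\theta^{1-2\nu}\ge C_\varepsilon . \tag{3}$$
*In both the CL and the static model, for all large $N$, some learning rule stores*
$$p=\big\lfloor(\tfrac12-\varepsilon)\langle k^2\rangle\big\rfloor$$
*patterns with*
$$n_e\le\tfrac12-(\tfrac14-\varepsilon)\,\theta^{1-\nu},\qquad \bar n_e\le\tfrac12-(\tfrac14-\varepsilon)\,\theta . \tag{4}$$
*The couplings are integers with $N^{O(1)}$ digits. Retrieval takes time $N^{O(1)}$ with probability $1-o(1)$.*

Since $\nu>1/2$, condition (3) holds for every $K>0$ once $\theta$ is small. Define the capacity as the largest $p$ for which some rule achieves $n_e\le D$. If the fixed tolerance $D$ is at least the first bound in (4), and $D<\rho<1/2$, the two theorems give its exact order.

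| Network, $2<\gamma<3$ | Capacity | Exponent as $\gamma\downarrow2$ |
|---|---|---|
| Chung–Lu model | $\Theta\big(N^{(3-\gamma)/2}\big)$ | $1/2$ |
| Static model | $\Theta\big(N^{(3-\gamma)/(\gamma-1)}\big)$ | $1$ |

By contrast, Theorem 1 bounds the error-correcting capacity by $O(\log N)$ at $\gamma=3$ and by a constant for $\gamma>3$.

For large $K$ we may take $\theta=1$. Both error rates are then at most $1/4+\varepsilon$, even if $49\%$ of the cue is wrong. As $\varepsilon\to0$ and $\rho\to1/2$, the bounds on $p/\langle k^2\rangle$ at this unweighted error rate tend to $1/2$ and $1/(1-h(1/4))\approx5.3$.

For fixed $K$ and $\gamma\downarrow2$, the largest admissible $\theta$ satisfies $\theta^{1-\nu}\to1$. The bound on $n_e$ then tends to $1/4+\varepsilon$, although the bound on $\bar n_e$ tends to $1/2$. In particular, a weighted error rate below $0.3$ is attainable at $K=5$ for $\gamma$ close enough to $2$.

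#### Extensive capacity with few synapses

**Theorem 3.** *Fix $\rho<1/2$ and $\varepsilon>0$. There are constants $K,a>0$ such that, for all large $N$ and suitable learning rules:*

1. *some network of mean degree at most $K$ stores $\lfloor aN\rfloor$ patterns with $\bar n_e\le\varepsilon$;*
2. *some network of mean degree at most $5$ stores $\lfloor aN\rfloor$ patterns with $\bar n_e\le0.26$;*
3. *the fully connected network stores $\lfloor aN^2\rfloor$ patterns with $\bar n_e\le\varepsilon$.*

*The networks do not depend on the patterns. Each order of growth is optimal when the stated error rate is less than $\rho$.*

#### Outline of the construction

A hub of degree $k$ holds about $k/2$ integers, each with about $k/2$ binary digits, in half of its couplings. The other half allow these integers to be read by binary search. A small fraction of the neurons runs a program that identifies the cue, reads the pattern from the hubs, and writes it into other neurons. The errors pay for these working neurons and for the stability of the final state.

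Several ingredients are known. Neural analog-to-digital conversion goes back to Tank and Hopfield [13], and bit extraction from real weights is used in VC-dimension bounds [14]. Decreasing weights and clocks for computing in symmetric networks appear in [15–17], and Orponen [16] treats asynchronous updates. Our latch is a Muller C-element [18]. Cutting a long path into pieces and joining them with fresh random edges is a standard way to find minors [19].

The present problem adds three requirements. The computation must start itself from a random state. Its output must occupy a positive fraction of the same neurons that carry the cue. Finally, the whole circuit must fit into a given sparse random graph, using a constant fraction of the edges of each hub. The proofs are in Sections 1–6 of the Supporting information.

## Conclusion and Discussion

With optimal couplings, hubs do produce a very large capacity with errors, as Kim et al. proposed, and its order is $\langle k^2\rangle$. The advantage of the static model over the CL model becomes a power of $N$. For fixed $\gamma>2$ and $K$, neither model has an extensive error-correcting capacity, but a designed network with equally few synapses does.

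The enhancement has two necessary costs, both derived in Section 1. On these SF networks, error correction with $b$-bit couplings requires $p=O(b)$. Hebbian couplings take only $p+1$ values, so they allow only bounded $p$. Moreover, for $2<\gamma<3$, error correction by time $T\ge1$ requires $p=O\big(T^{(3-\gamma)/(\gamma-1)}\big)$.

Our results are asymptotic and concern zero temperature and random cues. They do not provide worst-case basins of attraction, and the learning rules are not intended as biological models. We do not know the smallest error rate at which random SF networks keep a capacity of order $\langle k^2\rangle$.

## Methods

### Scale-free network ensembles

As in [1], the weights satisfy $w_i\propto(i+i_0-1)^{-\nu}$ and $\sum_iw_i=1$. Each edge $ij$ is present independently with probability $1-e^{-NKw_iw_j}$. The static model has $i_0=1$. The CL model has
$$i_0=[10\sqrt2(1-\nu)]^{1/\nu}N^{1-1/(2\nu)}$$
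for $\gamma<3$, and $i_0=1$ otherwise.

Put $w(U)=\sum_{i\in U}w_i$ and $\kappa_i=NKw_i$. Comparing sums with integrals gives, uniformly in $i$ and $U$,
$$w_i=(1+o(1))\frac{(1-\nu)N^{\nu-1}}{(i+i_0-1)^{\nu}},\qquad w(U)\le(1+o(1))\Big(\frac{|U|}N\Big)^{1-\nu}. \tag{5}$$
The first $\lfloor\theta N\rfloor$ neurons have weight $\theta^{1-\nu}+o(1)$.

We have $\mathbb Ek_i^2\le\kappa_i^2+\kappa_i$. Hence $\langle k^2\rangle$ is $O(1)$ for $\gamma>3$ and $O(\log N)$ for $\gamma=3$. For $2<\gamma<3$,
$$N\langle k^2\rangle\le(1+o(1))\sum_i\kappa_i^2=\Theta\big(N^{2\nu}i_0^{1-2\nu}\big). \tag{6}$$
Step 2 of Section 6 gives the reverse inequality up to a constant factor. This yields the exponents in the table.

Throughout, $\Lambda=\lceil\ln N\rceil$, "polylog" means $\Lambda^{O(1)}$, and "with high probability" means with probability $1-o(1)$.

## Supporting information

### 1. Proof of Theorem 1

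There are at most
$$2\sum_{j\le k}\binom{2^k-1}{j}\le2^{k^2+1}$$
threshold functions of $k$ spins [8]. Let $F$ be the list of the $N$ functions defined by (1). Let $R$ consist of $G$, the $p$ cues and the $p$ update schedules. The final states are determined by $(F,R)$.

Given $R$, the bits $\xi_i^\mu$ are independent, each with entropy $h(\rho)$. Therefore
$$\sum_{\mu,i}I(\xi_i^\mu;F\mid R)\le I(\xi;F\mid R)\le H(F\mid G)\le N(\langle k^2\rangle+1).$$
Each term on the left is nonnegative. By Fano's inequality, it is also at least $h(\rho)-h(\mathbb P(S_i^\mu\neq\xi_i^\mu))$. Convexity of $e\mapsto[h(\rho)-h(e)]_+$ gives (2) and the statement about $\bar n_e$.

Suppose that $n_e\le\rho-\delta$, and let $U=\{i:e_i\le\rho-\delta/2\}$. Then
$$n_e\ge(1-w(U))(\rho-\delta/2),$$
so $w(U)\ge\delta$. By (5), $|U|\ge(\delta^{1/(1-\nu)}-o(1))N$. Restricting the sum in (2) to $U$ finishes the proof. ∎

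**Precision.** Suppose that all couplings lie in a fixed set of $2^b$ numbers. Then $H(F\mid G)$ is at most $b$ times the expected number of edges. On the SF networks the right side of (2) becomes $bNK/2$, so $p=O(b)$.

**Time.** Suppose that the state is read at time $T\ge1$. For each neuron with $k_i^2+1>pT$, replace its entry in $F$ by the outcomes of its updates up to time $T$ in the $p$ runs. Given $R$, these have entropy at most $pT$. The right side of (2) becomes $\sum_i\mathbb E\min(k_i^2+1,pT)$. For $2<\gamma<3$, (5) bounds this by $O(N(pT)^{(3-\gamma)/2})$. Thus $p=O(T^{(3-\gamma)/(\gamma-1)})$.

### 2. From circuits to symmetric couplings

A *circuit* is an ordered list of units of the following four kinds. Each neuron has an integer *intended field* and takes its sign when updated.

**Source.** A source consists of two neurons with coupling $1$ and no inputs. At the first update one copies the other, and afterwards they never change.

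**Gate.** A gate is one neuron whose integer input weights have an odd sum. A *copy gate* has a single input of weight $1$.

**Latch.** A latch consists of a head $u$ and an output $o$. The head has $n\in\{1,2\}$ *strong* inputs of weight $1$, and the coupling between $u$ and $o$ is $n$. The head also has one *weak* input, which it copies when its intended field is zero. Only $o$ feeds other units.

The intended field of $u$ vanishes when all strong inputs equal $-o$, and otherwise has the sign of $o$. So $u$ takes the value $-o$ exactly when all inputs, including the weak one, equal $-o$. Say that the latch is *in state $s$* if $u=o=s$. Then:

- A latch in state $s$ stays there as long as at least one input equals $s$.
- If all inputs remain equal to $s$, the latch enters state $s$ after an update of $u$ followed by one of $o$.
- At the moment $o$ changes to $s$, the latch is in state $s$.

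**Block.** A block consists of an even number $B$ of neurons with mutual couplings $-2$. Neuron $i$ has three inputs of weight $1$: a common reference $z$, a common selector $r$, and a data bit $t_i$. Its intended field is odd.

Take $z=+1$ and put $\Sigma=\sum_iS_i$. If $r=-1$, the field is $-2\Sigma+2S_i+t_i$. Every balanced state ($\Sigma=0$) is then stable, whatever the data.

If $r=+1$, the rules are:

- A down spin flips exactly when $\Sigma<0$, or when $\Sigma=0$ and $t_i=+1$.
- An up spin flips exactly when $\Sigma>2$, or when $\Sigma=2$ and $t_i=-1$.

Thus $\Sigma$ moves into $\{0,2\}$ and stays there, after which every flip removes a disagreement with $t$. If $t$ is balanced, a flip is available until $S=t$. A selected block therefore copies any balanced data word in at most $2B$ flips.

In a circuit, all inputs except the weak ones must come from earlier units. Weak inputs may come from any other unit. At most one connection joins any two neurons.

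**Lemma 1.** *Every circuit is realized exactly by the rule (1), with symmetric couplings supported on its connections and internal edges.*

*Proof.* Number the units $1,\dots,M$. Let $1/\lambda$ be an integer greater than the sum of the absolute values of all input weights, counting each weak input as $1$. Multiply the internal couplings and non-weak input weights of unit $m$ by $\lambda^m$. Give every weak input the coupling $\lambda^{M+1}$. Use these couplings in both directions.

A neuron of unit $m$ feels $\lambda^m$ times its intended field, plus a remainder from its outgoing connections and its weak input. The remainder is less than $\lambda^m$ in absolute value, so it cannot change the sign of a nonzero intended field. Only a latch head can have intended field zero. A head has no outgoing connections, so its remainder has the sign of its weak input. ∎

We reserve one source as the reference $z$, and let $\sigma$ be its final value. All the rules above commute with a global spin flip. In the analysis we therefore multiply every state by $\sigma$, so that $z=+1$. Reading $+1$ as true, the gates $-x$, $\operatorname{sgn}(x+y-z)$ and $\operatorname{sgn}(x+y+z)$ compute NOT, AND and OR.

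### 3. Running a program from a random initial state

A *machine* has state bits, sources called *sensors*, and a loop-free network of gates called the *logic*. The logic computes the next state from the present state and the sensors. The state bits may also feed *output units*, which are latches or blocks of bounded size.

We assume that the logic has polylog depth. We also assume that, for all sensor values, the machine started with every bit equal to $-1$ reaches a stationary state in $N^{O(1)}$ steps.

**Lemma 2.** *A machine with $s$ state bits can be completed to a circuit by adding $O(s)+\mathrm{polylog}$ gates and latches, each with at most three inputs, so that the following holds.*

*Route its signals through arbitrary trees of copy gates ("wires") of depth at most $\Lambda^{11}$, using at most $N$ neurons in all. Start from independent uniform spins. Outside an event of probability $o(1)$, which does not depend on the weights in the logic, the state bits all become $-1$ and then run through the successive states of the machine. Each bit changes at most once per step, and the output units settle before the next step. A fixed point is reached in time $N^{O(1)}$.*

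*Proof.* **Timing.** A *delay line* of length $n$ is a chain of $n$ copy gates. Up to any fixed polynomial time, the following hold with high probability.

- (T1) Every neuron is updated in every interval of length $\Lambda^2$.
- (T2) No delay line of length $n\ge\Lambda^2$ has its $n$ gates updated in order within an interval of length $n/5$.

Both follow from a union bound over integer starting times. For (T2), a sum of $n$ independent unit exponentials is at most $n/4$ with probability at most $(e/4)^n$. We assume (T1) and (T2) from now on.

Choose a polylog integer $\Delta\ge\Lambda^2$ so large that:

- The final values of the sources reach all their destinations by time $\Delta$.
- Latches and blocks respond to constant inputs within time $\Delta/2$.
- Each loop-free group of gates below, other than a delay line, delivers the correct output from $\Delta/2$ after its inputs become constant until they next change. This includes its wires.

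Such a choice is possible because all these groups have polylog depth. A delay line of length $n$ then settles within time $n\Delta$. In a settled line or wire, a single change of the input causes a single change of each neuron. A *standard delay* is a line of length $10\Delta$. By (T2), it delays a change by at least $2\Delta$.

**Timers.** A timer of polylog length $n\ge10\Delta$ consists of $\Lambda^2$ delay lines of length $n$, all fed by $z$, followed by an AND tree. Its output is $+1$ from time $(n+2)\Delta$ onwards. We claim that, with high probability, its output is $-1$ throughout $[2\Delta,n/5]$.

Fix the update schedule and a time in this interval. Trace the output backwards through the most recent updates. By (T2), the trace in each line ends at the initial value of a neuron of that line. These $\Lambda^2$ neurons are distinct and are determined by the schedule. Their initial values, multiplied by $\sigma$, are independent and uniform. The output is their AND, so it equals $+1$ with probability $2^{-\Lambda^2}$. A union bound over time $2\Delta$ and the update times of the output neuron proves the claim.

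We use two timers $A$ and $A'$, whose lengths $n$ and $n'$ are chosen below. A *start latch* has strong input $A$ and weak input $A'$.

**The clock.** Choose $\ell=O(\Lambda)$ such that $3^\ell$ exceeds the running time of the machine. The clock has levels $0,\dots,\ell$. Level $j$ receives a request $r_j$ and returns a reply $\bar r_j$. The top request $r_\ell$ is the output of the start latch.

At level $0$, the request passes through nine standard delays in series, with outputs $g_1,\dots,g_8,\bar r_0$.

Level $j\ge1$ has three latches, each followed by a standard delay. Call the delayed outputs $c_1,c_2,c_3$. The strong inputs of the latches are $r_j,c_1,c_2$, respectively. Their weak inputs are
$$A\wedge\bar r_{j-1},\qquad A\wedge(-\bar r_{j-1}),\qquad A\wedge\bar r_{j-1}.$$
Finally, set $\bar r_j=c_3$ and $r_{j-1}=\operatorname{sgn}(r_j-c_1+c_2)$.

**The state bits.** For $i=1,\dots,4$, let $\pi_i$ be true when $g_{2i-1}\ne g_{2i}$. Each state bit uses two latches.

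- The first has strong inputs $\pi_1$ and $A\wedge(-\pi_2)$. Its weak input is the AND of $A$ and the next value computed by the logic.
- The second has strong inputs $\pi_3$ and $A\wedge(-\pi_4)$. Its weak input is the AND of $A$ and the output of the first latch.

The output of the second latch is the state bit. Every directed cycle of units contains a weak input, so this is a circuit.

**Start-up.** While $A=A'=-1$, the start latch goes to state $-1$, and all the weak inputs just listed are $-1$. Working down from level $\ell$, all clock latches, delays and requests become $-1$. Then all $\pi_i$ become $-1$, and so do both latches of every state bit. This takes a polylog time $T_0$ that does not depend on $n$ or $n'$. Choose
$$n/5\ge T_0+3\Delta,\qquad n'/5\ge(n+4)\Delta .$$

The signal $A$ may fluctuate before settling at $+1$. During this period each latch just reset has an input that stays at $-1$, namely $A'$, $r_j$, $c_1$, $c_2$, $\pi_1$ or $\pi_3$. Hence none of them can be the first to change.

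By the time $A'$ can change, the value $A=+1$ has reached all its destinations. The output of the start latch then changes exactly once, to $+1$, whatever fluctuations $A'$ makes.

**Operation of the clock.** Suppose that the requests, latches and delays of levels $0,\dots,j$ all have the same value. Let $r_j$ flip and remain constant until $\bar r_j$ changes. We claim that $r_0$ flips $3^j$ times, each flip reaching $\bar r_0$ before the next begins, and that $\bar r_j$ then flips. At that moment all these requests, latches and delays have the new value.

This is clear for $j=0$. For $j\ge1$, by symmetry, let $r_j$ flip to $+1$. Level $j$ passes through three phases, and the induction hypothesis applies once in each.

| $(r_j,c_1,c_2)$ | $r_{j-1}$ | The reply of level $j-1$ switches |
|---|---|---|
| $(+,-,-)$ | $+$ | latch 1 |
| $(+,+,-)$ | $-$ | latch 2 |
| $(+,+,+)$ | $+$ | latch 3 |

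No latch switches early. Before its phase, its strong input is $-1$. When its phase begins, its weak input already shows the previous value of the reply, because a standard delay (or the start-up) has intervened. That weak input is $-1$ until the next reply arrives. After switching, the latch is held by its strong input. This proves the claim.

Thus $r_0$ flips exactly $3^\ell$ times, in total time $3^\ell\cdot\mathrm{polylog}$.

**One machine step.** After a flip of $r_0$, the signals $g_1,\dots,g_8$ flip at times $\tau_1<\dots<\tau_8$, at least $2\Delta$ apart. The next $\tau_1$ comes at least $4\Delta$ after $\tau_8$.

The strong inputs of a first latch are $(-,+)$ outside $[\tau_1,\tau_4+\Delta]$, so it holds its state there. Inside this interval they are $(+,+)$ for at least time $\Delta$, and later $(-,-)$ for at least time $\Delta$. The same holds for a second latch and the interval $[\tau_5,\tau_8+\Delta]$.

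These intervals are separated by at least $\Delta$. Each weak input is therefore correct and constant throughout the interval of its latch. The latch copies that input, and its output changes at most once. This performs one step of the machine and leaves time for the output units to settle.

After the last step the clock stops, and the circuit settles at a fixed point. The exceptional events involved only the update schedule and the initial states of the reference and timers. ∎

### 4. Storage and retrieval

**Reading from a hub.** Fix integers $0\le W_1,\dots,W_n<2^n$. Represent bits $x_0,\dots,x_{n-1}$ and $y_1,\dots,y_n$ in $\{0,1\}$ by the spins $2x_b-1$ and $2y_j-1$. A *hub of size $n$* is a gate with $2n+1$ inputs and the following weights:

- $W_j$ from the spin representing $y_j$;
- $-2^b$ from the spin representing $x_b$;
- $\sum_jW_j-2^n+2$ from $z$.

Its field is
$$2\Big(\sum_jW_jy_j-\sum_b2^bx_b\Big)+1 .$$
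To read $W_j$, set $y_j=1$, all other $y$'s to $0$, and $x=0$. For $b=n-1,\dots,0$, set $x_b=1$, and reset it if the hub answers $-1$. At the end, $x$ is the binary expansion of $W_j$.

Hubs of sizes $n_1,\dots,n_H$ therefore form a read-only memory of $\sum_hn_h^2$ arbitrary bits. They can share the signals $x$ and $y$. The hub weights will be the only part of the circuit that depends on the patterns.

**Identifying the cue.** Use $\Lambda^2$ sensors. The *key* of a pattern consists of its bits at the first neuron of each sensor. All keys are stored in the hubs.

Each sensor settles at the cue value of one of its two neurons, chosen uniformly. Its product with the corresponding key bit has mean $(1-2\rho)/2$ for the cued pattern and mean zero for every other pattern. These products are independent across sensors. Since $p\le N^2$, Hoeffding's inequality and a union bound show that, with high probability, the cued pattern has the largest absolute correlation with the sensors, and that this correlation is positive.

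The program scans the keys and selects the largest absolute correlation. It sees the sensors multiplied by $\sigma$, so the sign of that correlation is $\sigma$. It multiplies the stored output word by this sign before writing it. In the original spins, the word is then written with the correct sign.

**Writing into cells.** A *cell* is a latch whose three inputs are a row bit, a column bit and a common mode bit. Different cells must have different (row, column) addresses.

Initially all these bits are $-1$, so every cell enters state $-1$. The program then sets the mode bit to $+1$. For each cell that should be $+1$, it raises the row bit and the column bit, and then lowers them, one change per step. Only that cell sees three positive inputs, and the mode bit holds it afterwards.

We store the pattern's bit at the head of each cell. After successful retrieval the head is correct. The output neuron is wrong only if the two pattern bits differ, which has probability $1/2$.

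**Writing into blocks.** Alternatively, use blocks that share $B$ data bits and have individual selector bits. For each block, store a balanced word nearest to the restriction of the pattern. The program loads this word into the data bits, raises the selector, and lowers it. The expected number of errors in the block is
$$\tfrac12\,\mathbb E\Big|\sum_{i=1}^B\xi_i\Big|\le\tfrac12\sqrt B .$$

**Size of the machine.** Let $s_{\rm out}$ be the number of state bits feeding output units. A decoder or multiplexer for $m$ items has $O(m)$ gates and depth $O(\log m)$. We use these to generate $y$, to address $x$ and the output bits, and to select a hub or sensor. The rest of the program consists of a bounded number of $O(\Lambda)$-bit counters and comparisons. A memory position is converted to a triple (hub, word, digit) by counting.

The machine thus has
$$O\big(\max_hn_h+H+s_{\rm out}\big)+\mathrm{polylog} \tag{7}$$
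gates and state bits. If the hub sizes differ, a table of them needs another $O(H\Lambda)$ gates. Every gate other than a hub has at most three inputs. The depth is polylog and the running time is polynomial.

A cue is a uniform spin vector, independent of the schedule and the wiring. Lemma 2 therefore applies. The dependence of the hub weights on the patterns is harmless, because the exceptional event does not involve those weights. After rescaling, Lemma 1 gives integer couplings with $N^{O(1)}$ digits.

### 5. Proof of Theorem 3

We may assume $\varepsilon<1/2$. For parts 1 and 3, use $\lfloor(1-\varepsilon/2)N/B\rfloor$ blocks and $H\le n$ hubs of size $n=\lfloor cN\rfloor$. By (7) and Lemma 2, the rest of the circuit has $O(cN+N/B+B)+\mathrm{polylog}$ neurons.

Choose the even constant $B$ large and $c$ small, so that this number is at most $\varepsilon N/2$ and $1/(2\sqrt B)\le\varepsilon/4$. Counting every neuron outside the blocks as wrong gives $\bar n_e\le3\varepsilon/4+o(1)$.

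Each pattern needs at most $N+\Lambda^2$ of the $Hn^2$ available bits. With $H=1$, the circuit stores order $N$ patterns and has $O(BN)$ edges. With $H=n$, it stores order $N^2$ patterns, and it is a subgraph of the complete graph.

For part 2, use $\lfloor0.495N\rfloor$ cells in an array with $O(\sqrt N)$ rows and columns. Use one hub of size $\lfloor cN\rfloor$, with $c$ so small that the remaining circuit has at most $0.01N$ neurons. Each cell accounts for four edges. Each remaining neuron accounts for at most four, and for at most one further edge to the hub. The mean degree is therefore less than $5$, and
$$\bar n_e\le0.99/4+0.01+o(1)<0.26 .$$

Optimality follows from Theorem 1, since $\langle k^2\rangle$ is at most $N$ times the mean degree. ∎

### 6. Proof of Theorem 2

We find the circuit as a subgraph of $G$, without looking at the patterns. All unused edges receive coupling zero. If the search fails, which will have probability $o(1)$, we take $J=0$.

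We use one result on random graphs [20]: *for every $\eta>0$, if $d$ is a sufficiently large constant, then $G(m,d/m)$ contains a path on at least $(1-\eta)m$ vertices with high probability.*

Put $\eta=\varepsilon/10$. Let $C$ be a large constant depending only on $\eta$, and set $C_\varepsilon=4C$. The hubs are the first $H=\lceil i_0\Lambda\rceil$ neurons. By (5), for some $c>0$,
$$w(\text{hubs})\le N^{-c},\qquad \min_{h\le H}\kappa_h\ge N^c,\qquad \sum_{h\le H}\kappa_h^2=(1-o(1))\sum_i\kappa_i^2 . \tag{8}$$

Let $V=\{H+1,\dots,\lfloor\theta N\rfloor\}$ and $v=|V|$. By (3) and (5), every pair in $V$ is an edge with probability at least $(4C-o(1))/v$. We may therefore couple $G[V]$ to contain three independent copies $G_1,G_2,G_3$ of $G(v,C/v)$, all independent of the edges at the hubs.

Let $X$ consist of the $\lceil\eta v\rceil$ lightest vertices of $V$, and put $Y=V\setminus X$. Then
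$$w(V)=\theta^{1-\nu}+o(1),\qquad w(Y)\ge(1-\eta)w(V)-o(1).$$

**Step 1: pairs, lines and segments.** Choose a uniformly random maximum matching of $G_1[Y]$, and call its edges *pairs*. By the path theorem, it covers at least $(1-\eta)|Y|-1$ vertices with high probability. By symmetry, each vertex of $Y$ is matched with probability at least $1-\eta-o(1)$.

With high probability, $G_1[X]$ has a path on at least $|X|/2$ vertices. Cut it into five equal parts, discarding remainders here and below.

- Cut the first three parts into paths of $\Lambda^{10}$ vertices, called *row lines*, *column lines* and *mode lines*.
- Cut the fourth into *terminal segments* of $\Lambda^4$ vertices.
- Cut the fifth into *relay segments* of $\Lambda^4$ vertices.

Each class covers at least $\eta v/11$ vertices. Every row or column line will carry its own state bit, and all mode lines will carry the mode bit.

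**Step 2: access to the hubs.** A *port* of hub $h$ is a vertex of $Y$ adjacent to $h$ and to no other hub. Since $1-e^{-x}\ge xe^{-x}$, a vertex $j\in Y$ is such a port with probability at least
$$\kappa_hw_j\exp\big(-\kappa_j\,w(\text{hubs})\big).$$
For fixed $h$, these events are independent over $j$. If $j\ge N/\Lambda$, then $\kappa_j=O(\Lambda)$ and the exponential factor is $1-o(1)$. The other vertices have total weight $o(1)$.

By (8) and the Chernoff bound, with high probability every hub has at least $(w(Y)-o(1))\kappa_h$ ports. We keep at most $\kappa_h$ ports for each hub, and hence $O(N^{1-c})$ in all.

Give hub $h$ the size
$$n_h=\big\lfloor(1-3\eta)\,w(Y)\,\kappa_h/2\big\rfloor .$$
Take the machine of Section 4 with these hubs and line bits, and complete it by Lemma 2. Insert binary trees of copy gates so that each hub has one output and every other unit has at most two. Include one connection to each line.

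Apart from the lines and cells, this circuit has at most $M$ units and connections, where $M=\Theta(N/\Lambda^{10})$. Its wiring diagram is deterministic, because the number of cells and their addresses will be stored in the hubs.

**Step 3: placing the units.** We examine vertices of $Y$ one at a time, each at most once, by revealing their $G_2$-edges to $X$. Some of them will claim terminal segments. Only $O(M)$ segments are ever claimed, so the free ones always cover at least $\eta v/12$ vertices. For large $C$, an examined vertex has neighbours in five distinct free segments with conditional probability at least $1-\eta$. Call this a success.

First examine the ports, and let each successful port claim one adjacent segment. With high probability, every hub has at least
$$(1-2\eta)w(Y)\kappa_h\ge2n_h+2$$
successful ports. This is enough for its inputs and its output.

Next examine $4M$ pairs containing no port, and let each successful vertex claim five adjacent segments. With high probability, both vertices succeed in at least $M$ pairs. Place the non-hub units on these pairs, using a single vertex for a gate. Each input and output now has its own terminal segment.

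Finally, examine the heavier vertex of every remaining pair that contains no port. For large $C$, with probability at least $1-\eta$ it has a neighbour in each of the three classes of lines. In that case the pair becomes a cell. Its head is the heavier vertex, and its inputs are uniformly chosen neighbours in the three classes.

The addresses of the cells are independent and uniform among $\Theta(N^2/\Lambda^{20})$ possibilities. Discard the cells that share an address. Their expected number is $O(\Lambda^{20})$. By (5), any $o(N)$ neurons have weight $o(1)$, so
$$\mathbb E\,w(\text{cells})\ge(1-\eta)^2w(Y)-o(1)\ge(1-3\eta)w(V)-o(1). \tag{9}$$

**Step 4: disjoint wires.** Each connection has two end segments. For a connection to a line, use the first $\Lambda^4$ vertices of that line as one end. All end segments are disjoint.

Two disjoint segments are joined by a $G_3$-edge with probability at least $\Lambda^8/N$, independently for different pairs of segments. Choose a power of two
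$$m=2^{L+1}\in[2N/\Lambda^8,\;4N/\Lambda^8),$$
and thin these adjacencies so that each has probability exactly $q=2/m$. There are $\Theta(N/\Lambda^4)$ relay segments. This is enough to form $\Lambda^2$ disjoint *zones*, each consisting of $L$ layers of $m$ segments.

A *route* for a connection in a zone is a chain of adjacent segments that joins its two ends and uses one segment from each layer, in order. The number $Z$ of routes satisfies
$$\mathbb EZ=m^Lq^{L+1}=1.$$

To bound $\mathbb EZ^2$, classify ordered pairs of routes by the set of layers in which they agree. If they share $i$ relay segments and $i'$ adjacencies, the class contributes at most $m^{-i}q^{-i'}$. Identical routes contribute $1$. For every other class, this bound is a product over the maximal runs of agreement:

- A run of $j\ge0$ layers attached to either end contributes $(mq)^{-j}=2^{-j}$.
- Any other run of $j\ge1$ layers contributes $m^{-j}q^{-(j-1)}=2^{1-j}/m$.

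Summing over the starting points and lengths of the runs gives
$$\mathbb EZ^2\le1+4(1+2/m)^L\le6 .$$
Hence $\mathbb P(Z>0)\ge1/6$.

Two different connections have no common end, so all runs of agreement between their routes are of the second type. The expected number of intersecting pairs of their routes is at most
$$(1+2/m)^L-1=O(L/m).$$
Now $ML/m=O(1/\Lambda)$. With probability at least $1/7$, therefore, a given connection has a route in a given zone and none of its routes there meets a route of another connection.

The zones are independent. With probability at least $1-M(6/7)^{\Lambda^2}$, every connection has such a zone. Choosing one route there for each connection gives disjoint routes.

Each segment is a path, so each route yields a path of length $O(\Lambda^5)$ in $G$ between the required units, through a port when the unit is a hub. Make its inner vertices copy gates. Each line also becomes a tree of copy gates, directed away from the vertex where its connection arrives. Including the binary trees of Step 2, all wires have depth at most $\Lambda^{11}$. Lemmas 1 and 2 now apply.

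**Step 5: storage and errors.** By (6), (8) and the inequality $\theta^{2-2\nu}\ge\theta$, the number of bits held by the hubs is
$$\sum_hn_h^2\ge(1-9\eta)\,\frac{\theta N\langle k^2\rangle}4 .$$
There are at most $\theta N/2$ cells. Since $\langle k^2\rangle$ grows as a power of $N$, the addresses, keys and output words need at most
$$O(N\Lambda)+p\Big(\frac{\theta N}2+\Lambda^2\Big)=(1-2\varepsilon+o(1))\,\frac{\theta N\langle k^2\rangle}4$$
bits. They fit because $9\eta<2\varepsilon$.

With high probability, retrieval writes the stored word into the cells. The head of a cell is its heavier neuron, so the cell contributes at most a quarter of its weight to the expected error. Neurons with index greater than $\theta N$ have no couplings. They end at $+1$ and are wrong with probability $1/2$. Counting all other neurons as wrong and using (9), we get
$$n_e\le\frac{1-w(V)}2+w(V)-\frac34\,\mathbb E\,w(\text{cells})+o(1)\le\frac12-\Big(\frac14-\frac{9\eta}4\Big)\theta^{1-\nu}+o(1).$$
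This proves the first bound in (4). Inequality (9) and the last calculation also hold with the uniform weights $1/N$, for which $V$ has weight $\theta+o(1)$. This proves the second bound. ∎
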